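# A Short Convergence Proof for the Relaxed Self-Adaptive Projection Algorithm for the Multiple-Sets Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Che and Chen for the multiple-sets split equality problem. All constraint residuals are collected in one vector. The algorithm then becomes a single recursion, and one descent estimate suffices. We obtain weak convergence of the whole sequence under the following assumptions: the constrained problem is consistent, the constraint functions have nonempty subdifferentials that are bounded on bounded sets, the step size parameters stay in a compact subinterval of $(0,1)$, and the averaging weights lie in $[0,1]$ and have upper limit less than $1$. In finite dimensions the subdifferential assumption is automatic and the convergence is in norm. Two examples show that in infinite dimensions norm convergence can fail and the boundedness assumption cannot be omitted.

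## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C_1,\dots,C_t\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$. The multiple-sets split equality problem (MSSEP) asks for

$$x\in\bigcap_{i=1}^t C_i,\qquad y\in\bigcap_{j=1}^r Q_j\qquad\text{with } Ax=By. \tag{1}$$

The case $B=I$ is the multiple-sets split feasibility problem of Censor et al. [1], and the case $t=r=1$ is the split equality problem of Moudafi [2]. Following Fukushima [3], Moudafi [4] replaced the sets by half-spaces containing them. Dang et al. [5] did the same for (1), with a step size depending on $\|A\|$ and $\|B\|$.

For the problem of finding $x\in C$ with $Ax\in Q$, López et al. [6] avoided operator norms by the iteration

$$x_{k+1}=P_C\big(x_k-\lambda_kA^*(I-P_Q)Ax_k\big),\qquad \lambda_k=2\sigma_k\frac{\|(I-P_Q)Ax_k\|^2}{\|A^*(I-P_Q)Ax_k\|^2}, \tag{2}$$

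whose step size is of Polyak's type [7]. Related methods for split equality problems appear in [8, 9].

Che and Chen [10] combined half-spaces, a step size of this type, and an averaging step in an algorithm for (1). Their main result [10, Theorem 7] asserts its convergence when the averaging weights satisfy $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Their proof, in formulas (32)–(62) of [10], estimates the two variables separately, establishes asymptotic regularity, and passes to the limit in normal cone inclusions. It concludes that weak cluster points are solutions, but does not show that there is only one. A general approach to iterations such as (2) is given by Cegielski et al. [11]. It requires weak regularity to be verified for subgradient projections and then carried through Landweber transforms and products of operators.

We prove the theorem of [10] directly. In a weighted product space, the two search directions are the image of one residual vector under one adjoint operator. The lower bound on the step size is then immediate from the definition of the operator norm. The proof needs no gradient calculus, normal cones, or regularity theory, and it never estimates the difference of consecutive iterates. It gives weak convergence of the whole sequence, with $\limsup_k\gamma_k<1$ in place of the two conditions above.

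The ingredients are classical. The product space is Pierra's [12], and Combettes [13] studied extrapolated parallel subgradient projections. The descent computation is that of Polyak [7] and of López et al. [6], whose argument is the closest to ours. The treatment of subgradients is standard [14], and the last step is Opial's [15]. Our contribution is the reduction of the theorem of [10] to these few steps, together with two examples that determine how it must be read. The statement in [10] does not specify a topology, and the boundedness of subdifferentials is taken there as a general fact [10, Lemma 3]. We show that in infinite dimensions the convergence can be merely weak, and that the theorem is false unless this boundedness is assumed.

Section 2 collects the standard facts that we use. Section 3 states the algorithm and proves its convergence. Section 4 contains the examples, on which the proof does not depend.

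## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence and $P_D$ for the metric projection onto a nonempty closed convex set $D\subset H$.

**Lemma 1.** *For $w\in H$ and $d\in D$,*

*(i)* $\langle w-P_Dw,\,w-d\rangle\ge\|w-P_Dw\|^2$;

*(ii)* $\|P_Dw-d\|\le\|w-d\|$.

*Proof.* Part (i) is the characterization $\langle w-P_Dw,\,d-P_Dw\rangle\le0$ of the projection, rearranged. Part (ii) follows from (i) and the expansion of $\|(w-d)-(w-P_Dw)\|^2$. ∎

**Definition 2.** For a convex function $f:H\to\mathbb R$, the subdifferential $\partial f(x)$ is the set of $\xi\in H$ such that $f(x')\ge f(x)+\langle\xi,x'-x\rangle$ for all $x'\in H$.

If $\partial f(x)\ne\varnothing$ for every $x$, then $f$ is a supremum of continuous affine functions, and so it is lower semicontinuous.

**Lemma 3.** *Let $f:H\to\mathbb R$ be convex.*

*(i) If $f$ is lower semicontinuous and $x_k\rightharpoonup x$, then $f(x)\le\liminf_kf(x_k)$* [16, Theorem 9.1].

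*(ii) If $\dim H<\infty$, then $\partial f$ is nonempty everywhere and bounded on bounded sets* [17, Theorems 23.4 and 24.7].

## 3. Algorithm and Its Convergence

As in [10], let $C_i=\{x\mid c_i(x)\le0\}$ and $Q_j=\{y\mid q_j(y)\le0\}$, where $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ are convex. Let $\Omega_1\subset H_1$ and $\Omega_2\subset H_2$ be closed and convex, and let $\Gamma$ be the set of solutions of (1) that lie in $\Omega=\Omega_1\times\Omega_2$. Fix weights $\alpha_i,\beta_j>0$ with $\sum_i\alpha_i+\sum_j\beta_j=1$. We use the following condition, which is the property supplied by Lemma 3 of [10].

**(H)** Each $\partial c_i$ and each $\partial q_j$ is nonempty everywhere and bounded on bounded sets.

Given $(x_k,y_k)$, choose any $\xi_{i,k}\in\partial c_i(x_k)$ and $\eta_{j,k}\in\partial q_j(y_k)$, and put

$$\begin{aligned}
C_{i,k}&=\{x\in H_1\mid c_i(x_k)+\langle\xi_{i,k},x-x_k\rangle\le0\},\\
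Q_{j,k}&=\{y\in H_2\mid q_j(y_k)+\langle\eta_{j,k},y-y_k\rangle\le0\}.
\end{aligned}\tag{3}$$

By Definition 2, $C_i\subset C_{i,k}$ and $Q_j\subset Q_{j,k}$. Set

$$\begin{aligned}
g_k&=\sum_i\alpha_i(x_k-P_{C_{i,k}}x_k)+A^*(Ax_k-By_k),\\
g_k'&=\sum_j\beta_j(y_k-P_{Q_{j,k}}y_k)-B^*(Ax_k-By_k),\\
2p_k&=\sum_i\alpha_i\|x_k-P_{C_{i,k}}x_k\|^2+\sum_j\beta_j\|y_k-P_{Q_{j,k}}y_k\|^2+\|Ax_k-By_k\|^2.
\end{aligned}\tag{4}$$

**Algorithm 4** ([10, Algorithm 6]). Starting from any $(x_0,y_0)\in H_1\times H_2$, and with $\gamma_k\in[0,1]$ and $\sigma_k\in(0,1)$, compute

$$\begin{cases}
x_{k+1}=\gamma_kx_k+(1-\gamma_k)P_{\Omega_1}(x_k-\lambda_kg_k),\\
y_{k+1}=\gamma_ky_k+(1-\gamma_k)P_{\Omega_2}(y_k-\lambda_kg'_k),
\end{cases}
\qquad\lambda_k=\frac{4\sigma_kp_k}{\|g_k\|^2+\|g_k'\|^2}. \tag{5}$$

If the denominator vanishes, the value of $\lambda_k$ does not affect the iterates, and we take $\lambda_k=2\sigma_k$. The range $\gamma_k\in[0,1]$ is implicit in [10], where it is used in formula (39).

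**Theorem 5.** *Assume that $\Gamma\ne\varnothing$, that (H) holds, that $\limsup_k\gamma_k<1$, and that $\sigma_k\in[M_1,M_2]\subset(0,1)$. Then the sequence $(x_k,y_k)$ of Algorithm 4 converges weakly to a point of $\Gamma$, and hence to a solution of (1). If $H_1$ and $H_2$ are finite dimensional, then (H) is automatic and the convergence is in norm.*

*Proof.* Give $H_1^t\times H_2^r\times H_3$ the product inner product with weights $\alpha_1,\dots,\alpha_t,\beta_1,\dots,\beta_r,1$. Write $z_k=(x_k,y_k)\in H_1\times H_2$ and define

$$G(x,y)=(x,\dots,x,\;y,\dots,y,\;Ax-By),\qquad D_k=\prod_iC_{i,k}\times\prod_jQ_{j,k}\times\{0\},\qquad e_k=Gz_k-P_{D_k}Gz_k.$$

The components of $e_k$ are $x_k-P_{C_{i,k}}x_k$, $\;y_k-P_{Q_{j,k}}y_k$, and $Ax_k-By_k$. Thus (4) says that $G^*e_k=(g_k,g_k')$ and $\|e_k\|^2=2p_k$, and (5) becomes

$$z_{k+1}=\gamma_kz_k+(1-\gamma_k)P_\Omega(z_k-\lambda_kG^*e_k),\qquad \lambda_k=2\sigma_k\frac{\|e_k\|^2}{\|G^*e_k\|^2}\ge\frac{2M_1}{1+\|G\|^2}. \tag{6}$$

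The lower bound also holds for the value assigned to $\lambda_k$ when $G^*e_k=0$.

Let $z\in\Gamma$. Since $Gz\in D_k$, Lemma 1(i) gives $\langle G^*e_k,z_k-z\rangle=\langle e_k,Gz_k-Gz\rangle\ge\|e_k\|^2$. In particular, $G^*e_k=0$ forces $e_k=0$, so $\lambda_k\|G^*e_k\|^2=2\sigma_k\|e_k\|^2$ in all cases. By convexity of $\|\cdot\|^2$ and Lemma 1(ii),

$$\begin{aligned}
\|z_{k+1}-z\|^2&\le\gamma_k\|z_k-z\|^2+(1-\gamma_k)\|z_k-z-\lambda_kG^*e_k\|^2\\
&\le\|z_k-z\|^2-2(1-\gamma_k)(1-\sigma_k)\lambda_k\|e_k\|^2.
\end{aligned}\tag{7}$$

Hence $\|z_k-z\|$ converges and $\{z_k\}$ is bounded. The coefficient of $\|e_k\|^2$ is eventually bounded away from zero, so $e_k\to0$. In particular, $Ax_k-By_k\to0$.

The subgradients $\xi_{i,k}$ are bounded by (H). Therefore (3), and the convexity of $\Omega$ applied to (6), give respectively

$$c_i(x_k)\le\langle\xi_{i,k},x_k-P_{C_{i,k}}x_k\rangle\to0,\qquad \operatorname{dist}(z_{k+1},\Omega)\le\gamma_k\operatorname{dist}(z_k,\Omega). \tag{8}$$

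The first relation also holds for $q_j(y_k)$, and the second implies $\operatorname{dist}(z_k,\Omega)\to0$. So each of the lower semicontinuous convex functions $c_i(x)$, $q_j(y)$, $\|Ax-By\|$, and $\operatorname{dist}((x,y),\Omega)$ has nonpositive upper limit along $\{z_k\}$. By Lemma 3(i), every weak cluster point of $\{z_k\}$ lies in $\Gamma$.

If $z'$ and $z''$ are two such points, then

$$2\langle z_k,z'-z''\rangle=\|z_k-z''\|^2-\|z_k-z'\|^2+\|z'\|^2-\|z''\|^2$$

converges. Its limit equals both $2\langle z',z'-z''\rangle$ and $2\langle z'',z'-z''\rangle$, so $z'=z''$. The bounded sequence $\{z_k\}$ therefore converges weakly to a point of $\Gamma$. The last assertion follows from Lemma 3(ii) and the equivalence of weak and norm convergence in finite dimensions. ∎

**Remark 6.** The experiments in [10] use the varying sets $C_{1,k}$ and $Q_{1,k}$ in place of $\Omega_1$ and $\Omega_2$. The same proof covers this variant under the other assumptions of Theorem 5. Take $\Gamma$ to be the solution set of (1), assumed nonempty. It lies in $C_{1,k}\times Q_{1,k}$ for every $k$, so (7) still holds, and the distance to $\Omega$ is no longer needed.

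## 4. Examples

Failure of norm convergence is a known phenomenon for projection methods [18], and so is irregular behavior of subgradient projectors in infinite dimensions [19]. We show that both affect Algorithm 4, even under the parameter conditions of [10].

We use a sequence constructed by Bauschke and Tung [20]. For $s\ge0$, let $\varphi(s)\in L^2(\mathbb R)$ be the function $\tau\mapsto\pi^{-1/4}\exp(-(\tau-2s)^2/2)$. Then $\langle\varphi(s),\varphi(s')\rangle=\exp(-(s-s')^2)$, and $\varphi(s)\rightharpoonup0$ as $s\to\infty$. In $H_1=L^2(\mathbb R)\times\mathbb R$, put $\nu=(0,1)$ and

$$s_k=\sum_{n=1}^k\frac1n,\qquad\rho_k=\exp\Big(-\sum_{n=1}^k\frac1{n^2}\Big),\qquad x_k=(\rho_k\varphi(s_k),0),\qquad h_k=x_k-x_{k+1}.$$

Thus $x_k\rightharpoonup0$, while $\|x_k\|=\rho_k$ decreases strictly from $1$ to $\exp(-\pi^2/6)$. For $m>k$,

$$\frac{\langle x_{k+1},x_m\rangle}{\langle x_k,x_m\rangle}=\exp\big(2(s_{k+1}-s_k)(s_m-s_{k+1})\big)\ge1,$$

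with equality for $m=k+1$. Consequently, $0<\|h_k\|\le1$ and

$$\langle h_k,x_k\rangle=\|h_k\|^2,\qquad\langle h_k,x_m\rangle\le0\ \ (m>k),\qquad\langle x_k,x_m-x_k\rangle\le0\ \ (\text{all }m). \tag{9}$$

The last inequality follows from the Cauchy–Schwarz inequality when $m\ge k$, and from $\langle h_m+\dots+h_{k-1},x_k\rangle\le0$ when $m<k$.

In both examples we take $H_2=H_3=\mathbb R$, $A=0$, $B=0$, $t=2$, $r=1$, $q_1\equiv0$, $\Omega=H_1\times H_2$, $\alpha_1=\alpha_2=\beta_1=1/3$, and $\gamma_k=1/(k+10)$. Note that $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

**Lemma 7.** *Let $c_2:H_1\to\mathbb R$ be convex with $C_2\neq\varnothing$, and let $\xi_{2,k}\in\partial c_2(x_k)$. Suppose that $b_k=x_k-P_{C_{2,k}}x_k$ satisfies $\|b_k\|\le\|h_k\|^2/20$ for all $k$. Then there are a Lipschitz convex function $c_1$ with $c_1(0)=c_1(-\nu)=0$, subgradients $\xi_{1,k}\in\partial c_1(x_k)$, and parameters $\sigma_k\in[1/2,9/10]$ for which Algorithm 4 generates $(x_k,0)$.*

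*Proof.* Put $a_k=\frac34h_k-b_k$ and $\ell_k(x)=\langle a_k,x-x_k\rangle+\|a_k\|^2$. Then $0.7\|h_k\|\le\|a_k\|\le0.8\|h_k\|$. If $\|x\|\le1$ and $\langle h_k,x\rangle\le0$, then (9) gives

$$\ell_k(x)\le-\tfrac34\|h_k\|^2+2\|b_k\|+\|a_k\|^2\le(-0.75+0.1+0.64)\|h_k\|^2<0. \tag{10}$$

Let $\mu_0=1$ and $\mu_{k+1}=\mu_k\|a_k\|^2/3$, and define

$$c_1(x)=\sup_k\mu_k\max\{\ell_k(x),0\}.$$

By (10), this convex function vanishes at $0$ and $-\nu$. It is $1$-Lipschitz because $\mu_k\|a_k\|\le1$.

For $m<k$ we have $\ell_m(x_k)<0$ by (9) and (10). For $m>k$ we have $\mu_m\ell_m(x_k)\le3\mu_{k+1}=\mu_k\ell_k(x_k)$. Hence $c_1(x_k)=\mu_k\ell_k(x_k)$, and we may take $\xi_{1,k}=\mu_ka_k$. Then $C_{1,k}=\{\ell_k\le0\}$ and $x_k-P_{C_{1,k}}x_k=a_k$.

At $(x_k,0)$, formula (4) now gives $g_k=h_k/4$, $g_k'=0$, and $2p_k=(\|a_k\|^2+\|b_k\|^2)/3$. Choose

$$\sigma_k=\frac{3\|h_k\|^2}{8(1-\gamma_k)(\|a_k\|^2+\|b_k\|^2)}.$$

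This lies in $[1/2,9/10]$, since $0.49\|h_k\|^2\le\|a_k\|^2+\|b_k\|^2\le0.65\|h_k\|^2$ and $0\le\gamma_k\le0.1$. With this choice $(1-\gamma_k)\lambda_k=4$, so the next iterate is $(x_k-h_k,0)=(x_{k+1},0)$. ∎

**Example 8** (norm convergence can fail). Apply Lemma 7 with $c_2\equiv0$, for which $b_k=0$. Then $(0,0)\in\Gamma$. Condition (H) holds because all the constraint functions are convex and Lipschitz. The iterates converge weakly to $(0,0)$, but their norms stay above $\exp(-\pi^2/6)$.

**Example 9** (the boundedness in (H) cannot be omitted). Let $N_k=20/(\rho_k\|h_k\|^2)$ and

$$c_2(x)=1+\langle\nu,x\rangle+\sup_kN_k\max\{\langle x_k,x-x_k\rangle,0\}.$$

Since $x_k\rightharpoonup0$ and $\inf_k\|x_k\|>0$, each point has a neighborhood on which all but finitely many terms of the supremum vanish. So $c_2$ is finite, convex, continuous, and subdifferentiable everywhere. Moreover, $c_2(-\nu)=0$ and $c_2(0)=1$.

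By (9), $c_2(x_k)=1$, and therefore $\xi_{2,k}=\nu+N_kx_k$ belongs to $\partial c_2(x_k)$. With this choice,

$$\|b_k\|=\frac1{\|\xi_{2,k}\|}\le\frac1{N_k\rho_k}=\frac{\|h_k\|^2}{20},$$

so Lemma 7 applies. The problem is consistent, because $(-\nu,0)\in\Gamma$. Every assumption of Theorem 5 holds except the boundedness of $\partial c_2$ on bounded sets. Yet the iterates converge weakly to $(0,0)$, which does not solve (1), since $c_2(0)=1$.

## References

[1] Y. Censor, T. Elfving, N. Kopf, and T. Bortfeld, "The multiple-sets split feasibility problem and its applications for inverse problems," *Inverse Problems*, vol. 21, no. 6, pp. 2071–2084, 2005.

[2] A. Moudafi, "Alternating CQ-algorithm for convex feasibility and split fixed-point problems," *Journal of Nonlinear and Convex Analysis*, vol. 15, no. 4, pp. 809–818, 2014.

[3] M. Fukushima, "A relaxed projection method for variational inequalities," *Mathematical Programming*, vol. 35, no. 1, pp. 58–70, 1986.

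[4] A. Moudafi, "A relaxed alternating CQ-algorithm for convex feasibility problems," *Nonlinear Analysis*, vol. 79, pp. 117–121, 2013.

[5] Y. Dang, J. Yao, and Y. Gao, "Relaxed two points projection method for solving the multiple-sets split equality problem," *Numerical Algorithms*, vol. 78, no. 1, pp. 263–275, 2018.

[6] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, no. 8, Article 085004, 2012.

[7] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, pp. 14–29, 1969.

[8] D. Tian, L. Shi, and R. Chen, "Iterative algorithm for solving the multiple-sets split equality problem with split self-adaptive step size in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2016, Article 34, 2016.

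[9] S. Li, B. Tan, and Z. Zhou, "Self-adaptive-type CQ algorithms for split equality problems," arXiv:2011.07969, 2020.

[10] H. Che and H. Chen, "A relaxed self-adaptive projection algorithm for solving the multiple-sets split equality problem," *Journal of Function Spaces*, vol. 2020, Article ID 6183214, 2020.

[11] A. Cegielski, S. Reich, and R. Zalas, "Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators," arXiv:1812.07450, 2018.

[12] G. Pierra, "Decomposition through formalization in a product space," *Mathematical Programming*, vol. 28, pp. 96–115, 1984.

[13] P. L. Combettes, "Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections," *IEEE Transactions on Image Processing*, vol. 6, no. 4, pp. 493–506, 1997.

[14] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, no. 3, pp. 367–426, 1996.

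[15] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, no. 1, pp. 35–61, 2004.

[19] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," *Journal of Nonlinear and Convex Analysis*, vol. 15, pp. 129–135, 2014.

[20] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.
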